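\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\title{Jump buffers give near-optimal memory in mean square model order reduction for linear systems with additive L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lim}{\operatorname*{LIM}}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{kor}[defn]{Corollary}
\newtheorem{thm}[defn]{Theorem}

\begin{document}
\maketitle

\begin{abstract}
The mean square error of a linear reduced model for a linear system with additive L\'evy noise depends on the noise only through its covariance. Nonlinear models can do much better when the noise has jumps. This work describes how much better, for every asymptotically stable system and every square integrable L\'evy process with mean zero. We introduce buffered models, which store each jump for a time that depends on its value and then pass it to a linear reduced model. They lead to a new reachability Gramian that involves the whole L\'evy measure. The main theorem concerns any model, possibly nonlinear, time-varying or randomised, that can be restarted to sufficiently high accuracy from checkpoints of entropy $R$. Its mean square error is matched, up to any fixed factor larger than one, by a buffered model with $O(R+1)$ linear states and $O(R+1)$ stored jumps on average. The constants in these counts depend neither on the system nor on the noise. A converse holds up to a logarithm and the dimension of the noise. With a loss of the same kind, the holding times can be chosen explicitly and independently of the system. We also derive sharp convergence rates for a damped wave equation with scalar noise and polynomially decaying modal coefficients.
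\end{abstract}

\paragraph{Keywords:} nonlinear model order reduction, stochastic systems, L\'evy process, Gramians, Lyapunov equations, mutual information, Kolmogorov barrier.

\paragraph{AMS Subject Classifications}
Primary 93A15, 93B11, 93E03, 60G51. Secondary 94A17, 41A46.

\section{Introduction}

Model order reduction (MOR) replaces a large dynamical system by one that is cheaper to simulate. For linear control systems the classical method is balanced truncation (BT), which uses two Gramians to select a linear model of small order \cite{antoulas,moore}. Redmann and Freitag \cite{RF} carried this approach over to stochastic differential equations (SDEs)
\begin{equation}\label{sys}
dx(t)=Ax(t)dt+BdM(t),\quad x(0)=0,\qquad y(t)=Cx(t).
\end{equation}
Here $A\in\R^{n\times n}$ is asymptotically stable, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, and $M$ is a square integrable L\'evy process with mean zero. Their reachability Gramian solves
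\[
AP+PA^T=-B\Q_MB^T,\qquad \Q_M=\E[M(1)M^T(1)],
\]
and their error bounds are bounds on the mean square output error. For linear reduced models and this error, a Wiener process and a compound Poisson process with the same covariance pose the same problem.

The purpose of reducing (\ref{sys}) is to produce samples of $y$, and nothing requires the model that does so to be linear. Linear approximation is known to converge slowly for wave problems \cite{greif}. Much current work uses nonlinear models to overcome this so-called Kolmogorov barrier \cite{HPU}. This raises two questions. How small can a model for (\ref{sys}) be if no structure is imposed on it, and what does a good model look like?

In this paper we answer both questions, up to a logarithm and a factor $m$. A \emph{buffered model} stores a jump $\xi$ of $M$ exactly for a time $\tau(\xi)$ and then releases it into a linear model of order $k$. If $\nu$ is the L\'evy measure, then at most $\int\tau\,d\nu$ jumps are stored on average. Choosing the linear part is an ordinary $\mathcal H_2$ reduction problem. Its reachability Gramian solves
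\begin{equation}\label{gram}
AP_\tau+P_\tau A^T=-S_\tau,\qquad
S_\tau=B\Q_WB^T+\int \e^{A\tau(\xi)}B\xi\xi^TB^T\e^{A^T\tau(\xi)}\,\nu(d\xi),
\end{equation}
where $\Q_W$ is the covariance of the Gaussian part of $M$.

We compare these models with arbitrary ones. The size of an arbitrary model is measured by its memory $R$, the entropy of a checkpoint from which it can be restarted accurately. Our main result, Theorem \ref{main}, shows that every model is matched by a buffered model with $k+\int\tau\,d\nu=O(R+1)$ and almost the same error. In particular, consider a nonlinear SDE with $r$ states, error $\eps$, and bounded reachability and observability energies. It can be replaced by a buffered model with error $2\eps$ whose size is $r$ times a logarithm. We prove a converse as well, and we give near-optimal holding times that depend on the noise but not on $(A,B,C)$. Throughout, size refers to the state that a model carries through time. Precomputed coefficients are not counted.

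Treating large jumps separately is a familiar idea in source coding. The closest result is due to Aurzada and Dereich \cite{AD}, who determine the coding complexity of the path of a scalar L\'evy process on $[0,1]$. The Blumenthal--Getoor index also governs $n$-term approximation bounds for L\'evy driven processes \cite{FUW}. These works compress a signal once, whereas a reduced model has to maintain its state recursively. For Gaussian inputs, MOR was related to information theory in \cite{CGT}, and matrix inequalities for error covariances describe sequential rate-distortion problems in \cite{TKPM}. Entropy arguments limit Lipschitz stable nonlinear approximation of compact sets \cite{CDPW} and the description length of linear systems \cite{HGB}. We know of no earlier description of near-optimal reduced models for a general linear system with jump noise.

\paragraph{Motivational example}
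The example in \cite{RF} is a cable exposed to wind. With a single noise source it reads
\begin{equation}\label{wave}
\partial_t^2\mathcal Z+\alpha\,\partial_t\mathcal Z=\partial_\zeta^2\mathcal Z+f(\zeta)\dot M(t),\qquad
\mathcal Y(t)=\int_0^\pi g(\zeta)\,\partial_t\mathcal Z(t,\zeta)\,d\zeta,
\end{equation}
for $\zeta\in[0,\pi]$ and $\alpha>0$, with zero boundary and initial conditions. Take the Gaussian-shaped profile $f$ and the midpoint sensor $g$ used there. We will see that the best linear model with $N$ states has an error of order $N^{-3/2}$, whatever the noise. If the wind consists of isolated gusts, one can instead remember the times and strengths of about $N$ recent gusts, and the error is exponentially small in $N$. The interesting case lies in between, with infinitely many small jumps and no Gaussian part. If jumps larger than $u$ arrive at a rate of order $u^{-\beta}$, $0<\beta<2$, then the best buffered model of size $N$ has an error of order $N^{-1-1/\beta}$. No model with memory $N$ has an error of smaller order.

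Section \ref{sec:mor} introduces memory and buffered models, proves the main theorem and constructs explicit holding times. Section \ref{sec:wave} applies the theory to (\ref{wave}). The appendices contain the information inequalities that we use and the proof of the converse.

\section{Nonlinear MOR for linear stochastic differential equations with additive L\'evy noise}\label{sec:mor}

We use the L\'evy--Ito decomposition
\[
M(t)=W(t)+\int_0^t\!\!\int\xi\,\tilde J(ds,d\xi),\qquad \Q_M=\Q_W+\int\xi\xi^T\nu(d\xi).
\]
Here $W$ is a Wiener process with covariance $\Q_W\geq0$, $J$ is the jump measure and $\tilde J=J-ds\,\nu(d\xi)$. We write $M^{\le s}$ for the path up to time $s$ and $M^{>s}$ for $(M(t)-M(s))_{t\ge s}$, and similarly for other processes.

The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|$ is the corresponding norm of $L^2(0,\infty)$. Symmetric matrices are compared in the semidefinite order. With the impulse response $h(t)=C\e^{At}B$, we set
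\[
K=\max\{2,\ m,\ p,\ \tr\Q_M,\ \|h\|,\ \|\dot h\|,\ \|th\|\}.
\]
This number will enter the sizes of models only through its logarithm. In this section $c$ denotes universal constants.

\subsection{Simulators and memory}

\begin{defn}\label{def:sim}
A \emph{simulator} is an $\R^p$-valued process $\hat y(t)$, $t\ge0$, that is a measurable function of $t$, $M^{\le t}$ and a random seed $\chi$ independent of $M$. Its \emph{error} is
\[
\sup_{t\ge0}\big(\E|y(t)-\hat y(t)|^2\big)^{1/2}.
\]
It has \emph{memory $R$ at tolerance $\delta>0$} if the following holds for every $s\ge0$. There are a discrete random variable $Z_s=Z_s(M,\chi)$ with entropy $H(Z_s)\le R$ and a measurable function $\tilde y_s(t)$ of $(t,Z_s,M^{>s},\chi)$ such that
\[
\E\int_s^\infty|\hat y(t)-\tilde y_s(t)|^2dt\le\delta^2 .
\]
\end{defn}

Thus $Z_s$ is a checkpoint and $\tilde y_s$ is the output after a restart from it. A checkpoint of $b$ bits has entropy at most $b\log2$. There is no restriction on how the output is computed.

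The next result relates memory to dimension by the usual rounding argument. Consider an SDE in $\R^r$,
\begin{equation}\label{nonlin}
dz=F_0(t,z)dt+F_1(t,z)dW+\int F_2(t,z(t-),\xi)\,\tilde J(dt,d\xi),\qquad \hat y=F_3(t,z),
\end{equation}
with deterministic initial value. We assume that it has a unique strong solution from every initial pair $(s,v)$, depending measurably on $v$, and we denote the corresponding output by $\hat y^{s,v}$.

\begin{prop}\label{prop:dim}
Suppose that there are $\mathsf p,\mathsf q>0$ such that for all $s\ge0$ and $v,v'\in\R^r$
\begin{equation}\label{energies}
\E|z(s)|^2\le\mathsf p,\qquad
\E\int_s^\infty|\hat y^{s,v}(t)-\hat y^{s,v'}(t)|^2dt\le\mathsf q\,|v-v'|^2.
\end{equation}
Then (\ref{nonlin}) has memory $\frac r2\log(2+18\,\mathsf{pq}/\delta^2)$ at every tolerance $\delta$.
\end{prop}
\begin{proof}
Let $\rho=2\delta/\sqrt{\mathsf qr}$ and let $Z_s\in\mathbb Z^r$ be a nearest point to $z(s)/\rho$. Then $|z(s)-\rho Z_s|^2\le\delta^2/\mathsf q$. Since $z(s)$ is independent of $M^{>s}$, the restart $\tilde y_s=\hat y^{s,\rho Z_s}$ meets the tolerance. Moreover $\E|Z_s|^2\le4\mathsf p/\rho^2=r\,\mathsf{pq}/\delta^2$. The entropy bound follows from (\ref{intent}) and the concavity of the logarithm.
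\end{proof}

For a linear model one can take for $\mathsf p$ the trace of its reachability Gramian and for $\mathsf q$ the norm of its observability Gramian. Models that are only controlled on a finite interval are covered as well.

\begin{lem}
Suppose that Definition \ref{def:sim} holds with error $\eps$, memory $R$ and tolerance $\delta$ when all times are restricted to $[0,T]$. Then there is a simulator on $[0,\infty)$ with memory $2R$ at tolerance $2\delta$ and error at most $\eps+\|h\Q_M^{1/2}1_{[T/2,\infty)}\|$.
\end{lem}
\begin{proof}
Start a copy of the model at each time $jT/2$, $j\ge0$, driven by the later increments of $M$. Use copy $0$ on $[0,T)$, and use copy $j\ge1$ while its age lies in $[T/2,T)$. The noise that the active copy ignores is older than $T/2$, which gives the error bound. At any time at most two copies have started and not finished. Their checkpoints together form a checkpoint.
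\end{proof}

\subsection{Buffered models and their reachability Gramian}

A \emph{holding rule} is a measurable function $\tau:\R^m\to[0,\infty)$ with finite \emph{load} $\ell(\tau)=\int\tau\,d\nu$. It splits the state as $x=x^{\rm b}+x^\tau$, where
\[
x^{\rm b}(t)=\int_0^t\!\!\int 1_{\{t-s<\tau(\xi)\}}\e^{A(t-s)}B\xi\,\tilde J(ds,d\xi).
\]
Up to a deterministic function of $t$, the output $Cx^{\rm b}(t)$ is the sum of $h(t-s_i)\xi_i$ over the jumps $(s_i,\xi_i)$ with $0\le t-s_i<\tau(\xi_i)$. These jumps form the buffer. Their number is Poisson distributed with mean at most $\ell(\tau)$.

The remaining part solves $dx^\tau=Ax^\tau dt+dM^\tau$ with the released noise
\[
M^\tau(t)=BW(t)+\int_0^t\!\!\int 1_{\{s+\tau(\xi)\le t\}}\e^{A\tau(\xi)}B\xi\,\tilde J(ds,d\xi).
\]
By Ito's isometry, the covariance of $x^\tau(t)$ increases to $\int_0^\infty\e^{Au}S_\tau\e^{A^Tu}du$. This is the solution $P_\tau$ of (\ref{gram}).

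\begin{defn}
A \emph{buffered model} of order $k\ge0$ and \emph{size} $k+\ell(\tau)$ is
\[
dx_k=A_kx_k\,dt+L\,dM^\tau,\quad x_k(0)=0,\qquad \hat y=C_kx_k+Cx^{\rm b},
\]
where $A_k\in\R^{k\times k}$ is asymptotically stable, $L\in\R^{k\times n}$ and $C_k\in\R^{p\times k}$. The infimum of the errors of such models with rule $\tau$ and order at most $k$ is denoted by $E_k(\tau)$.
\end{defn}

The model carries $x_k$ and the buffer. It uses the full system only through the precomputed functions $h(t)\in\R^{p\times m}$ and $L\e^{At}B\in\R^{k\times m}$. For $\tau=0$ we recover the linear models and the Gramian of \cite{RF}.

\begin{prop}\label{prop:err}
\begin{itemize}
\item[(a)] The error of a buffered model is $\|(C\e^{A\cdot}-C_k\e^{A_k\cdot}L)S_\tau^{1/2}\|$. Moreover, $E_k(\tau)$ is the optimal $\mathcal H_2$ error at order $k$ for the system $(A,S_\tau^{1/2},C)$.
\item[(b)] Fix $(A_k,C_k)$ and put $\U=\{C_k\e^{A_k\cdot}v:v\in\R^k\}$. Define the symmetric matrix $\Phi(t)$ by $\xi^T\Phi(t)\xi=\dist(h(t+\cdot)\xi,\U)^2$. Then $\Phi$ is nonincreasing. The least error over all $L$ is $F(\tau)$, where
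\begin{align}
F(\tau)^2&=\tr(\Q_W\Phi(0))+\int\xi^T\Phi(\tau(\xi))\xi\,\nu(d\xi)\label{F1}\\
&=\int_0^\infty\tr\big(-\dot\Phi(t)\Q_\tau(t)\big)dt,\qquad
\Q_\tau(t)=\Q_W+\int_{\{\tau\le t\}}\xi\xi^T\nu(d\xi).\label{F2}
\end{align}
\end{itemize}
\end{prop}
\begin{proof}
We have $y(t)-\hat y(t)=\int_0^t(C\e^{A(t-s)}-C_k\e^{A_k(t-s)}L)\,dM^\tau(s)$. Ito's isometry and monotone convergence give the error formula. In the $\mathcal H_2$ problem, multiplying a reduced input matrix from the right by the orthogonal projection onto $\operatorname{im}S_\tau$ does not increase the error. The product has the form $LS_\tau^{1/2}$. This proves (a).

The left shifts are contractions that map $\U$ into itself, so $\Phi$ is nonincreasing. We can choose $L$ such that $C_k\e^{A_k\cdot}Lx$ is the orthogonal projection of $C\e^{A\cdot}x$ onto $\U$ for every $x$. This choice is optimal and gives (\ref{F1}). Since $\Phi$ is smooth and tends to zero, Fubini's theorem gives (\ref{F2}).
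\end{proof}

By (a), any linear MOR method can supply $(A_k,L,C_k)$, for instance BT with the Gramian $P_\tau$. The optimality statements below refer to the best choice.

To bound $E_k(\tau)$ we use the theorem on Hankel norm approximation \cite{AAK,glover}. It says that a stable real system with Hankel singular values $\sigma_1\ge\sigma_2\ge\dots$ has a stable real approximation of order at most $k$ whose Hankel operator differs from the original one by at most $\sigma_{k+1}$ in norm. The following consequence is a state space variant of the weighted Hankel norm method, compare \cite{LA,BS}.

\begin{lem}\label{lem:round}
Let $X\ge0$ satisfy $AX+XA^T\le0$, and let $\lambda>0$. If $P_\tau-\lambda X$ has at most $k$ positive eigenvalues, then $E_k(\tau)^2\le\lambda\tr(CXC^T)$.
\end{lem}
\begin{proof}
We may assume $k<n$. Adding a positive multiple of $\int_0^\infty\e^{At}\e^{A^Tt}dt$ to $X$ preserves the hypotheses, so by continuity we may also assume $X>0$. Then $A^TX^{-1}+X^{-1}A=-\tilde C^T\tilde C$ for some $\tilde C$. The system $(A,S_\tau^{1/2},\tilde C)$ has Gramians $P_\tau$ and $X^{-1}$, and hence $\sigma_{k+1}^2\le\lambda$. Let $(A_k,B_k,\tilde C_k)$ be its Hankel norm approximation. For $u\in L^2(0,\infty;\R^n)$ set
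\[
\Psi u=\int_0^\infty\e^{At}S_\tau^{1/2}u(t)dt,\qquad \Psi_ku=\int_0^\infty\e^{A_kt}B_ku(t)dt,
\]
and let $\Pi$ be the orthogonal projection onto $\ker\Psi_k$.

The reduced Hankel operator vanishes on $\ker\Psi_k$. Therefore $|X^{-1/2}\Psi\Pi u|^2\le\lambda\|u\|^2$, that is, $\Psi\Pi\Psi^*\le\lambda X$. The operator $C\Psi(I-\Pi)$ vanishes on $\ker\Psi_k$, so it equals $C_k\Psi_k$ for some matrix $C_k$. The squared $\mathcal H_2$ error of $(A_k,B_k,C_k)$ is the squared Hilbert--Schmidt norm of $C\Psi-C_k\Psi_k=C\Psi\Pi$. This is $\tr(C\Psi\Pi\Psi^*C^T)\le\lambda\tr(CXC^T)$.
\end{proof}

\subsection{Near-optimality of buffered models}

\begin{thm}\label{main}
Suppose that a simulator for (\ref{sys}) has error at most $\eps$ and memory $R$ at tolerance $\delta$. Then for every $0<\theta<1/5$ there are an order $k$ and a holding rule $\tau$ such that
\[
k\le\frac{2R+1}{\theta^3},\qquad
\ell(\tau)\le\frac{2R+1}{4\theta},\qquad
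E_k(\tau)\le\frac{\eps+2K\delta^{2/3}}{\sqrt{1-5\theta}}.
\]
\end{thm}

The proof asks what the future output of the simulator reveals about the past noise. We identify the jumps about which it reveals much, and show that they are described by a holding rule. About all the remaining noise it reveals little outside a subspace of dimension $O(R+1)$. Lemma \ref{lem:round} then supplies the linear model. Until the end of the proof we write
\[
R_1=R+\tfrac12,\qquad\eps_1=\eps+2K\delta^{2/3}.
\]
Mutual information is denoted by $I$, see Appendix \ref{app:info}.

\begin{lem}\label{lem:fields}
On an extension of the probability space there is a decreasing family of $\sigma$-fields $(\G_s)_{s\ge0}$ such that $M^{>s}$ is $\G_s$-measurable and
\[
I(M^{\le s};\G_s)\le R_1,\qquad \E\big|y(s)-\E[y(s)|\G_s]\big|^2\le\eps_1^2 .
\]
\end{lem}
\begin{proof}
Let $V$ be an independent standard Wiener process in $\R^p$. We set
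\[
Y(t)=\int_0^t\hat y(u)du+\delta V(t),\qquad \G_s=\sigma(\chi,M^{>s},Y^{>s}).
\]
Since $M^{\le s}$ is independent of $(\chi,M^{>s})$, the chain rule yields
\[
I(M^{\le s};\G_s)\le H(Z_s)+I(M^{\le s};Y^{>s}\,|\,Z_s,\chi,M^{>s}).
\]
Given $(M,\chi)$, compare the law of $Y^{>s}$ with the law obtained on replacing $\hat y$ by $\tilde y_s$. The latter depends only on $(Z_s,\chi,M^{>s})$. By the Cameron--Martin formula the relative entropy is $(2\delta^2)^{-1}\int_s^\infty|\hat y-\tilde y_s|^2dt$. Hence (\ref{golden}) bounds the last term above by $1/2$.

For $\Delta>0$ the random variable
\[
\frac{Y(s+\Delta)-Y(s)}\Delta-\frac1\Delta\int_0^\Delta\big(y(s+u)-C\e^{Au}x(s)\big)du
\]
is $\G_s$-measurable, because the integrand is a function of $M^{>s}$. It differs from $y(s)$ by
\[
\frac1\Delta\int_0^\Delta(\hat y-y)(s+u)du+\frac1\Delta\int_0^\Delta C(\e^{Au}-I)x(s)du+\delta\,\frac{V(s+\Delta)-V(s)}\Delta .
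\]
The norms of these terms in $L^2(\Omega)$ are at most $\eps$, $\Delta\|\dot h\Q_M^{1/2}\|\le\Delta K^{3/2}$ and $\delta\sqrt{K/\Delta}$. We choose $\Delta=(\delta/K)^{2/3}$.
\end{proof}

\paragraph{Dummy jumps}
To measure what is known about a single jump, we hide the true jumps among false ones. Let $J'$ be a Poisson random measure with intensity $(\theta^{-1}-1)\,ds\,\nu(d\xi)$, independent of $(M,\chi,V)$, and let $\eta=J+J'$. Enumerate the atoms $(s_i,\xi_i)$ as measurable functions of $\eta$. Put $b_i=1$ if the atom belongs to $J$, and $b_i=0$ otherwise. By the thinning theorem \cite[Chapter 5]{LP}, the marks $b_i$ are conditionally independent given $\eta$, with $\mathbb P(b_i=1|\eta)=\theta$. The process $W$ is independent of $\eta$ and the marks.

At time $s$ an atom with $s_i\le s$ has the position $\pi_i(s)=(s-s_i,\xi_i)$ in $\mathbb X=[0,\infty)\times\R^m$. Sums over $i$ at time $s$ run over these atoms. The positions form a Poisson process with intensity at most $\mu/\theta$, where $\mu=dt\otimes\nu$. For $D\subset\mathbb X$ let $b_s(D)$ be the family of marks of the atoms with $\pi_i(s)\in D$. We claim that
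\begin{equation}\label{budget}
I\big(W^{\le s},b_s(\mathbb X);\G_s\,\big|\,\eta\big)\le R_1 .
\end{equation}
Indeed, adjoining the independent objects $J'^{\le s}$ to $M^{\le s}$ and $J'^{>s}$ to $\G_s$ leaves $I(M^{\le s};\G_s)$ unchanged. After this, $\eta^{\le s}$ is a function of the first argument and $\eta^{>s}$ is a function of the second. Conditioning on them cannot increase the information, which proves (\ref{budget}).

For any measurable $\tau:\R^m\to[0,\infty]$ we define
\begin{gather*}
\B_\tau=\{(t,\xi):t<\tau(\xi)\},\qquad
\G^\tau_s=\G_s\vee\sigma\big(\eta,b_s(\B_\tau)\big),\\
\hat b_i^\tau(s)=\E[b_i-\theta\,|\,\G_s^\tau].
\end{gather*}
The family $\G_s^\tau$ is again decreasing in $s$. To see this, let $\pi_i(s+u)\in\B_\tau$. Then either $\pi_i(s)\in\B_\tau$, or $s_i>s$ and $b_i$ is determined by $\eta$ and $M^{>s}$.

Now let $\tau_0\le\tau_1\le\dots$ and $D_j=\B_{\tau_{j+1}}\setminus\B_{\tau_j}$. The chain rule, (\ref{budget}) and the independence of the marks give
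\[
R_1\ge\sum_jI\big(b_s(D_j);\G_s\,\big|\,\eta,b_s(\B_{\tau_j})\big)=\sum_jI\big(b_s(D_j);\G_s^{\tau_j}\,\big|\,\eta\big).
\]
Applying (\ref{pinsker}) conditionally on $\eta$, we obtain
\begin{equation}\label{chain}
\sum_j\E\sum_{i:\,\pi_i(s)\in D_j}\hat b_i^{\tau_j}(s)^2\le\frac{R_1}2 .
\end{equation}

The simulator need not be stationary, so we average over $s$. Let $\Lim_s$ be an invariant mean on the bounded functions on $[0,\infty)$. This is a positive linear functional that maps $1$ to $1$ and is invariant under all shifts $s\mapsto s+u$, $u\ge0$. It exists because the semigroup is commutative \cite{day}, and it equals the limit as $s\to\infty$ whenever that exists.

Since $\E[\hat b_i^\tau(s)^2|\eta]\le\theta$, the left hand side of
\begin{equation}\label{density}
\Lim_s\ \E\sum_i\varphi(\pi_i(s))\,\hat b_i^\tau(s)^2=\int\varphi\,d_\tau\,d\mu
\end{equation}
is a positive linear functional of $\varphi\in L^1(\mu)$ with norm at most one. Thus (\ref{density}) defines a density $0\le d_\tau\le1$. It measures how well a jump of given age and value is known once the buffer $\B_\tau$ has been revealed.

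Revealing some jumps may expose others, so the buffer has to be enlarged repeatedly. Paying for repeated conditioning by the chain rule is an idea known from correlation rounding \cite{montanari,RT}. Here we need in addition that the revealed set comes from a holding rule.

\begin{lem}\label{lem:rule}
There is a holding rule $\tau$ with $\ell(\tau)\le R_1/(2\theta)$ such that $d_\tau\le\theta$ holds $\mu$-almost everywhere outside $\B_\tau$.
\end{lem}
\begin{proof}
We first show that, for any $\tau$, the density $d_\tau$ decreases with age. Let $\varphi\ge0$ be integrable, $u\ge0$ and $\varphi_u(t,\xi)=\varphi(t-u,\xi)1_{\{t\ge u\}}$. Because $\sigma(\eta)\subset\G^\tau_{s+u}\subset\G_s^\tau$, Jensen's inequality gives
\[
\E\sum_i\varphi_u(\pi_i(s+u))\,\hat b_i^\tau(s+u)^2\le\E\sum_i\varphi(\pi_i(s))\,\hat b_i^\tau(s)^2.
\]
By shift invariance, $d_\tau(t+u,\xi)\le d_\tau(t,\xi)$ for $\mu$-almost all $(t,\xi)$. By Fubini's theorem, $\{d_\tau>\theta\}$ therefore agrees with $\B_{\tau'}$ up to a null set, where $\tau'(\xi)$ is the Lebesgue measure of $\{t:d_\tau(t,\xi)>\theta\}$.

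Define $\tau_0=0$, $\tau_{j+1}=\max\{\tau_j,\tau_j'\}$ and $\tau=\sup_j\tau_j$. Almost everywhere we have $d_{\tau_j}>\theta$ on $D_j$ and $d_{\tau_j}\le\theta$ outside $\B_\tau$. We apply $\Lim_s$ to finite partial sums of (\ref{chain}), restricted to subsets of the $D_j$ of finite measure. This yields
\[
\theta\,\ell(\tau)=\theta\sum_j\mu(D_j)\le\sum_j\int_{D_j}d_{\tau_j}d\mu\le\frac{R_1}2 .
\]
In particular $\tau$ is finite after a change on a $\nu$-null set, and $\mu(\B_\tau\setminus\B_{\tau_j})\to0$.

It remains to pass to the limit. Let $\Omega_{j,s}\in\sigma(\eta)$ be the event that some $\pi_i(s)$ lies in $\B_\tau\setminus\B_{\tau_j}$. Its probability is at most $\mu(\B_\tau\setminus\B_{\tau_j})/\theta$. On its complement $\G_s^\tau$ and $\G_s^{\tau_j}$ have the same trace, so $\hat b_i^\tau(s)=\hat b_i^{\tau_j}(s)$ there. Let $D\subset\mathbb X\setminus\B_\tau$ have finite measure, and let $n_s$ be the number of positions in $D$ at time $s$. Then
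\[
\int_Dd_\tau\,d\mu\le\int_Dd_{\tau_j}d\mu+\sup_s\E[n_s1_{\Omega_{j,s}}]
\le\theta\mu(D)+\sup_s\big(\E n_s^2\;\mathbb P(\Omega_{j,s})\big)^{1/2}.
\]
As $n_s$ is Poisson with mean at most $\mu(D)/\theta$, the last term tends to zero.
\end{proof}

From now on $\tau$ is this rule. Let $X(s)$ be the covariance matrix of $x(s)-\E[x(s)|\G_s^\tau]$ and put $X=\Lim_sX(s)$, entry by entry. Lemma \ref{lem:rule} says that released jumps are poorly known one at a time. The next lemma shows that most linear combinations of them are poorly known too.

\begin{lem}\label{lem:count}
If $U\in\R^{q\times n}$ satisfies $UP_\tau U^T=I_q$, then
\[
\tr\big(U(P_\tau-X)U^T\big)\le3\theta q+4R_1+\sqrt{2qR_1/\theta}.
\]
\end{lem}
\begin{proof}
The buffered part $x^{\rm b}(s)$ is $\G_s^\tau$-measurable, and the covariance of $x^\tau(s)$ tends to $P_\tau$. Hence
\begin{equation}\label{explained}
\tr\big(U(P_\tau-X)U^T\big)=\Lim_s\ \E\big|\E[Ux^\tau(s)|\G_s^\tau]\big|^2 .
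\end{equation}
Put $\phi(t,\xi)=U\e^{At}B\xi\,1_{\{t\ge\tau(\xi)\}}$, so that $\int\phi\phi^Td\mu\le I_q$. We fix $s$ and abbreviate $\phi_i=\phi(\pi_i(s))$ and $\hat b_i=\hat b_i^\tau(s)$. With the compensated measure $\tilde\eta$ we have
\begin{gather*}
Ux^\tau(s)=w+\sum_i(b_i-\theta)\phi_i+w',\\
w=U\int_0^s\e^{A(s-u)}B\,dW(u),\qquad w'=\theta\int_0^s\!\!\int\phi(s-u,\xi)\,\tilde\eta(du,d\xi).
\end{gather*}
This identity is immediate when $\phi$ is cut off to $|\xi|>1/j$, and it extends by continuity in $L^2$.

The term $w'$ is a function of $\eta$ with $\E|w'|^2\le\theta q$. The other two terms have conditional mean zero given $\eta$. With $\hat w=\E[w|\G_s^\tau]$ it follows that
\begin{equation}\label{three}
\E\big|\E[Ux^\tau(s)|\G_s^\tau]\big|^2\le\theta q+2\,\E|\hat w|^2+2\,\E\Big|\sum_i\hat b_i\phi_i\Big|^2 .
\end{equation}
The Gaussian vector $w$ has covariance at most $I_q$ and is independent of $\eta$ and the marks. So $I(w;\G_s^\tau)=I(w;\G_s|\eta,b_s(\B_\tau))\le R_1$ by (\ref{budget}), and (\ref{gauss}) gives $\E|\hat w|^2\le2R_1$.

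For the last term of (\ref{three}) we again cut off $\phi$, so that only finitely many atoms contribute, all of them outside $\B_\tau$. For these atoms define the random matrix $\Gamma_{il}=\E[\hat b_i\hat b_l|\eta]$. Conditional expectation is a contraction and the marks are independent with variance at most $\theta$. Therefore $0\le\Gamma\le\theta I$. Inequality (\ref{chain}) with $\tau_0=\tau$ and $\tau_1=\infty$ gives $\E\tr\Gamma\le R_1/2$. Consequently
\[
\E\sum_{i,l}\Gamma_{il}^2\le\theta\,\E\tr\Gamma\le\frac{\theta R_1}2 .
\]
The second factorial moment measure of a Poisson process is the square of its intensity \cite[Chapter 4]{LP}, so
\[
\E\sum_{i\ne l}\langle\phi_i,\phi_l\rangle^2\le\frac1{\theta^2}\Big|\int\phi\phi^Td\mu\Big|^2\le\frac q{\theta^2}.
\]
We expand the square and apply the Cauchy--Schwarz inequality to the off-diagonal part $\E\sum_{i\ne l}\Gamma_{il}\langle\phi_i,\phi_l\rangle$. The result is
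\[
\E\Big|\sum_i\hat b_i\phi_i\Big|^2\le\E\sum_i|\phi_i|^2\hat b_i^2+\sqrt{qR_1/(2\theta)},
\]
and this persists when the cut-off is removed. By (\ref{density}) and Lemma \ref{lem:rule}, the invariant mean of the first term on the right is $\int|\phi|^2d_\tau\,d\mu\le\theta q$. Inserting these bounds into (\ref{three}) and (\ref{explained}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\G_s\subset\G_s^\tau$, Lemma \ref{lem:fields} gives $\tr(CXC^T)\le\eps_1^2$.

The vector $x(s+u)-\e^{Au}x(s)$ is $\G_s^\tau$-measurable. Hence $x(s+u)-\E[x(s+u)|\G_s^\tau]$ has covariance $\e^{Au}X(s)\e^{A^Tu}$. Conditioning on the smaller $\sigma$-field $\G^\tau_{s+u}$ can only increase the error covariance, so
\[
X(s+u)\ge\e^{Au}X(s)\e^{A^Tu}.
\]
Thus $X\ge\e^{Au}X\e^{A^Tu}$ for all $u\ge0$, and differentiation at $u=0$ yields $AX+XA^T\le0$.

Let $q=\lceil2R_1/\theta^3\rceil$ and $\lambda=(1-5\theta)^{-1}$. Then $\sqrt{2qR_1/\theta}\le\theta q$ and $4R_1\le\theta q$, so the bound in Lemma \ref{lem:count} is at most $5\theta q$. Suppose that $P_\tau-\lambda X$ is positive definite on a subspace of dimension $q$. Then so is $P_\tau$, and we can take a $P_\tau$-orthonormal basis of this subspace as the rows of $U$. We obtain
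\[
\tr\big(U(P_\tau-X)U^T\big)>q(1-1/\lambda)=5\theta q,
\]
which is a contradiction. Therefore Lemma \ref{lem:round} applies with $k=q-1$ and gives $E_k(\tau)^2\le\lambda\eps_1^2$. The bound on the load is that of Lemma \ref{lem:rule}.
\end{proof}

The converse says that every buffered model can be modified slightly so that it has small memory. No assumption on the conditioning of its linear part is needed. The proof is in Appendix \ref{app:conv}.

\begin{thm}\label{converse}
For every order $k$, holding rule $\tau$ and $0<\gamma\le1/2$ there is a simulator with error at most $E_k(\tau)+4K^2\gamma$ that has memory
\[
c\,\big(k+m\ell(\tau)+m\big)\log\frac{K(k+\ell(\tau)+1)}\gamma
\]
at tolerance $\gamma$.
\end{thm}

Let $N(\eps)$ be the infimum of the sizes of buffered models with error at most $\eps$. Let $R(\eps)$ be the infimum of the memory, at tolerance $(\eps/(5K))^2$, of all simulators with error at most $\eps$.

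\begin{kor}\label{cor}
Let $0<\eps\le1$.
\begin{itemize}
\item[(a)] With $N_1=N(\eps/2)+1$ we have
\[
c^{-1}N(2\eps)\le R(\eps)+1\le c\,m\,N_1\log(KN_1/\eps).
\]
\item[(b)] If a nonlinear model (\ref{nonlin}) with $r\ge1$ states satisfies (\ref{energies}) and has error at most $\eps$, then
\[
N(2\eps)\le c\,r\log\big(K(1+\mathsf{pq})/\eps\big).
\]
\end{itemize}
\end{kor}
\begin{proof}
For $\delta=(\eps/(5K))^2$ and $\theta=1/10$, the error bound of Theorem \ref{main} is at most $\frac75\sqrt2\,\eps<2\eps$. This gives the first inequality in (a) and, with Proposition \ref{prop:dim}, also (b). The second inequality in (a) is Theorem \ref{converse} with $\gamma=\delta$, for which $4K^2\gamma\le\eps/2$.
\end{proof}

\subsection{An explicit holding rule}

The rule in Theorem \ref{main} is extracted from the simulator. We now construct one from the noise alone. Fix $N>0$ and $0<\gamma<1$. For $t>0$ consider the equation
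\begin{equation}\label{scatter}
\Sigma=\gamma^2I+\Q_W+\int\min\Big\{1,\frac t{N\,\xi^T\Sigma^{-1}\xi}\Big\}\,\xi\xi^T\,\nu(d\xi)
\end{equation}
for a positive definite $m\times m$ matrix $\Sigma$. Equations of this type define robust estimators of scatter \cite{maronna}, and similar weights are used to cap leverage scores in \cite{CLMMPS}.

The right hand side of (\ref{scatter}) is continuous and nondecreasing in $\Sigma$ and $t$, and it lies between $\gamma^2I$ and $\gamma^2I+\Q_M$. The fixed point iteration started at $\gamma^2I+\Q_M$ therefore decreases to a solution $\Sigma(t)$, which is nondecreasing in $t$. It follows that the sets $O_t=\{\xi:N\xi^T\Sigma(t)^{-1}\xi>t\}$ shrink as $t$ grows. With $\sup\emptyset=0$ we define
\[
\sigma(\xi)=\sup\{t:\xi\in O_t\}\le N|\xi|^2/\gamma^2,\qquad
\tau_{N,\gamma}=\min\{\sigma,1/\gamma\}\,1_{\{\sigma>\gamma\}} .
\]
Roughly speaking, a jump stays in the buffer for as long as it is an outlier among the jumps of its age.

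\begin{thm}\label{explicit}
We have $\ell(\tau_{N,\gamma})\le mN(1+2\log(1/\gamma))$. Let $0<\theta<1$. For every system (\ref{sys}), every $k$ and every holding rule $\tau$ with $\ell(\tau)\le\theta N$,
\[
E_k(\tau_{N,\gamma})\le\frac{E_k(\tau)+3K^2\gamma}{\sqrt{1-\theta}}.
\]
\end{thm}
\begin{proof}
Let $\omega_t(\xi)$ be the weight in (\ref{scatter}) for $\Sigma=\Sigma(t)$. Multiplying (\ref{scatter}) by $\Sigma(t)^{-1}$ and taking the trace gives $m\ge\nu(O_t)\,t/N$. Hence
\[
\nu(\tau_{N,\gamma}>t)\le\frac{mN}{\max\{t,\gamma\}},
\]
and integration over $0<t<1/\gamma$ bounds the load.

We have $\omega_t(\xi)\xi\xi^T\le(t/N)\Sigma(t)$ and $\nu(\tau>t)\le\theta N/t$. So the set $\{\tau>t\}$ contributes at most $\theta\Sigma(t)$ to the integral in (\ref{scatter}), and
\[
(1-\theta)\Sigma(t)\le\gamma^2I+\Q_\tau(t).
\]
On the other hand, $\omega_t=1$ on $\{\sigma<t\}$. Thus $\Q_\sigma(t)\le\Sigma(t)$ for all but countably many $t$.

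Fix $(A_k,C_k)$. The expressions (\ref{F1}) and (\ref{F2}) agree also for $\sigma$, whose load may be infinite. Since $-\dot\Phi\ge0$ and $\tr\Phi(0)\le K^2$, formula (\ref{F2}) gives
\[
(1-\theta)F(\sigma)^2\le F(\tau)^2+\gamma^2K^2.
\]
Finally, for $u\le\gamma$,
\begin{equation}\label{trunc}
\|(h(u+\cdot)-h)\xi\|\le\gamma\|\dot h\xi\|,\qquad \|h(1/\gamma+\cdot)\xi\|\le\gamma\|th\xi\| .
\end{equation}
By (\ref{F1}) and the triangle inequality, $F(\tau_{N,\gamma})\le F(\sigma)+2K^{3/2}\gamma$. It remains to take the infimum over $(A_k,C_k)$.
\end{proof}

Theorems \ref{main} and \ref{explicit} reduce the search over all models of a given memory to a single linear $\mathcal H_2$ problem. Its Gramian is (\ref{gram}) with $\tau=\tau_{N,\gamma}$ and $N=O(R+1)$.

\section{Wave equations driven by L\'evy noise}\label{sec:wave}

\subsection{Setting}

Let $M\neq0$ be scalar. The spectral Galerkin discretisation of (\ref{wave}) in \cite{RF} has the form (\ref{sys}) with $m=p=1$. The matrix $A$ is block diagonal with blocks $\left(\begin{smallmatrix}0&j\\-j&-\alpha\end{smallmatrix}\right)$, $j=1,\dots,n/2$. The Laplace transform of $h$ is
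\[
\sum_{j\le n/2}\frac{\kappa_j\,z}{z^2+\alpha z+j^2},\qquad
\kappa_j=\frac2\pi\langle f,\sin(j\cdot)\rangle\langle g,\sin(j\cdot)\rangle .
\]
We assume that for some $a>3/2$ and $c_\pm>0$
\begin{equation}\label{decay}
|\kappa_j|\le c_+j^{-a}\ \text{ for all }j,\qquad
\sum_{j=l}^{2l}\kappa_j^2\ge c_-l^{1-2a}\ \text{ for all large }l.
\end{equation}

In the motivational example $f(\zeta)=2\exp(-(\zeta-\pi/2)^2)$, and $g$ averages over $|\zeta-\pi/2|\le\epsilon$ with $0<\epsilon<\pi/2$. Then $\kappa_j=0$ for even $j$. For odd $j$, integration by parts shows that $|\kappa_j|$ is a positive multiple of $j^{-2}|\sin j\epsilon|$ up to $O(j^{-4})$. So (\ref{decay}) holds with $a=2$.

In this section the constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\alpha$, $(\kappa_j)$ and the law of $M$, but not on $n$.

\subsection{Convergence rates}

Let $e_N=\inf\{E_k(\tau):k+\ell(\tau)\le N\}$ be the optimal error of buffered models of size $N$.

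\begin{thm}\label{rates}
Assume (\ref{decay}). There are constants $N_0$ and $c_0$ such that the following holds for integers $N\ge N_0$ and $n\ge c_0N$. The optimal linear error is $E_N(0)\asymp N^{1/2-a}$. Moreover:
\begin{itemize}
\item[(a)] If $\Q_W>0$, then $e_N\asymp N^{1/2-a}$.
\item[(b)] If $\Q_W=0$ and $\nu(|\xi|>u)\asymp u^{-\beta}$ as $u\to0$, with $0<\beta<2$, then $e_N\asymp N^{1-a-1/\beta}$.
\item[(c)] If $\Q_W=0$ and $\nu$ is finite, then $\log(1/e_N)\asymp N$.
\end{itemize}
\end{thm}
\begin{proof}
A mode $j>\alpha$ contributes $a_j\e^{\lambda_jt}+a_{-j}\e^{\lambda_{-j}t}$ to $h$, where
\[
\lambda_{\pm j}=-\frac\alpha2\pm i\sqrt{j^2-\frac{\alpha^2}4},\qquad \frac{|\kappa_j|}2\le|a_{\pm j}|\le|\kappa_j|.
\]
The imaginary parts of these exponents are separated by at least one. Ingham's inequality \cite{ingham} states that exponentials with such frequencies form a Riesz sequence on every interval longer than $2\pi$. Applied to consecutive intervals of length $4\pi$, it gives
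\begin{equation}\label{ingham}
\int_0^{4\pi}\Big|\sum_{|j|>\alpha}v_j\e^{\lambda_jt}\Big|^2dt\asymp\Big\|\sum_{|j|>\alpha}v_j\e^{\lambda_j\cdot}\Big\|^2\asymp\sum_{|j|>\alpha}|v_j|^2 .
\end{equation}
Let $\U$ be spanned by the modes $j\le k/2$. For $k\ge2\alpha+2$, formulas (\ref{F1}), (\ref{decay}) and (\ref{ingham}) yield
\begin{equation}\label{upper}
E_k(\tau)^2\lesssim k^{1-2a}\Big(\Q_W+\int\xi^2\e^{-\alpha\tau(\xi)}\nu(d\xi)\Big).
\end{equation}

For a lower bound, let $T\ge0$ and let $\tilde h$ be any impulse response of order at most $N$. Consider the integral operator on $L^2(0,4\pi)$ with kernel $h(T+t+u)-\tilde h(t+u)$. Its squared Hilbert--Schmidt norm is at most $4\pi\|h(T+\cdot)-\tilde h\|^2$. The function $\tilde h$ and the modes $j\le\alpha$ contribute an operator of rank at most $N+2\alpha$. By (\ref{ingham}), the singular values of the remaining operator are bounded below by a constant times the numbers $\e^{-\alpha T/2}|a_j|$, arranged in decreasing order. For large $l\le n/4$, the Eckart--Young theorem and (\ref{decay}) give
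\[
\|h(T+\cdot)-\tilde h\|^2\gtrsim\e^{-\alpha T}\big(c_-l-c_+^2(N+2\alpha)\big)\,l^{-2a}.
\]
We take for $l$ a sufficiently large multiple of $N$. Since $\Phi$ is nonincreasing, (\ref{F1}) implies
\begin{equation}\label{lower}
E_k(\tau)^2\gtrsim\e^{-\alpha T}N^{1-2a}\Big(\Q_W+\int_{\{\tau\le T\}}\xi^2\nu(d\xi)\Big),\qquad k\le N .
\end{equation}
The statement on $E_N(0)$ and part (a) follow from (\ref{upper}) with $\tau=0$ and (\ref{lower}) with $T=0$.

For the upper bound in (b), take $\tau(\xi)=\frac2\alpha\log^+(|\xi|/u)$. For small $u$,
\begin{gather*}
\ell(\tau)=\frac2\alpha\int_u^\infty\nu(|\xi|>v)\frac{dv}v\lesssim u^{-\beta},\\
\int\xi^2\e^{-\alpha\tau}d\nu=\int\min\{\xi^2,u^2\}\,d\nu\lesssim u^{2-\beta}.
\end{gather*}
We choose $u\asymp N^{-1/\beta}$ such that $\ell(\tau)\le N/2$ and use (\ref{upper}) with $k=\lfloor N/2\rfloor$. Conversely, every rule with $\ell(\tau)\le N$ has $\nu(\tau>1)\le N$. Choose $u\asymp N^{-1/\beta}$ with $\nu(|\xi|>u)\ge2N$. For $T=1$, the integral in (\ref{lower}) is then at least $Nu^2\asymp N^{1-2/\beta}$. This proves (b).

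In case (c), the constant rule $\tau=N/(2\nu(\R))$ in (\ref{upper}) gives exponential decay. Conversely, fix $u>0$ with $\nu_0=\nu(|\xi|>u)>0$ and let $T=2N/\nu_0$. Every rule with $\ell(\tau)\le N$ has $\nu(\tau>T)\le\nu_0/2$. The integral in (\ref{lower}) is therefore at least $u^2\nu_0/2$, which proves (c).
\end{proof}

Since $a>3/2$, Ingham's inequality also shows that $K$ is bounded uniformly in $n$. Corollary \ref{cor} thus transfers these rates to arbitrary simulators. Let $\eps$ be small and let $n$ be large enough, depending on $\eps$. In case (b) we obtain
\[
\eps^{-1/(a-1+1/\beta)}\lesssim R(\eps)\lesssim\eps^{-1/(a-1+1/\beta)}\log(1/\eps).
\]
The same holds in case (a) with $\beta=2$. In case (c), $\log(1/\eps)\lesssim R(\eps)\lesssim\log^2(1/\eps)$.

\section{Conclusions}

For stable linear systems with additive square integrable L\'evy noise and mean square error, a single nonlinear device is enough: hold some jumps for a while, then treat them linearly. Every model with memory $R$ at a small tolerance is matched by such a model of size $O(R+1)$, and this is sharp up to a logarithm and the noise dimension. The Gramian (\ref{gram}) takes the place of the covariance-based one. For the damped wave equation, the gain over linear models is governed by the activity of the small jumps, and a Gaussian component removes it.

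The results concern errors under a common driving noise. They do not cover approximation in law or errors in the first moment. We have also not shown that BT, or any other particular algorithm, attains $E_k(\tau)$ in the remaining linear problem.

\appendix

\section{Information inequalities}\label{app:info}

Logarithms are natural and $\operatorname{KL}$ denotes relative entropy. For a random element $U$ of a standard Borel space and a $\sigma$-field $\G$, we set $I(U;\G)=\E\operatorname{KL}(\mathbb P_{U|\G}\|\mathbb P_U)$. We use the chain rule, the data processing inequality and the bound $I(U;Z|\,\cdot\,)\le H(Z)$ for discrete $Z$. These and the following facts are standard, see \cite{CT,gray}.

For every probability kernel $\Lambda_V$ depending on $V$,
\begin{equation}\label{golden}
I(U;Y|V)\le\E\operatorname{KL}(\mathbb P_{Y|U,V}\|\Lambda_V).
\end{equation}
If $b_1,b_2,\dots$ are independent with values in $\{0,1\}$, then the chain rule and Pinsker's inequality give
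\begin{equation}\label{pinsker}
I\big((b_i)_i;\G\big)\ge\sum_iI(b_i;\G)\ge2\sum_i\E\big(\E[b_i|\G]-\E b_i\big)^2.
\end{equation}
If $w$ is a centred Gaussian vector whose covariance is at most the identity, then
\begin{equation}\label{gauss}
I(w;\G)\ge\tfrac12\,\E\big|\E[w|\G]\big|^2 .
\end{equation}
Indeed, for a law $\Lambda$ with mean $v$, the Donsker--Varadhan inequality gives $\operatorname{KL}(\Lambda\|\mathbb P_w)\ge|v|^2-\log\E\e^{\langle v,w\rangle}\ge|v|^2/2$. Finally, an integer-valued random variable $Z$ satisfies
\begin{equation}\label{intent}
H(Z)\le\tfrac12\log\big(2\pi\e\,(\E Z^2+\tfrac1{12})\big)\le\tfrac12\log(2+18\,\E Z^2).
\end{equation}

\section{Proof of Theorem \ref{converse}}\label{app:conv}

We smooth and damp the response of a buffered model, and then round its state. Put $\ell=\ell(\tau)$ and $\Lambda=K(k+\ell+1)/\gamma\ge4$.

Choose $(A_k,C_k)$ with $F(\tau)\le E_k(\tau)+\gamma$, and replace $\tau$ by $\min\{\tau,1/\gamma\}$. By (\ref{trunc}) this increases $F$ by at most $K^{3/2}\gamma$. On $\mathcal H=L^2(0,\infty;\R^p)$ let $T_u$ be the left shift, $T_u^*$ the right shift and $\Pi$ the orthogonal projection onto $\U$. Operators act on matrix-valued functions column by column. With the optimal $L$, the response to a jump $\xi$ that is held for a time $u$ is $g_u\xi$, where
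\[
g_u=h-T_u^*(I-\Pi)T_uh=h1_{[0,u)}+T_u^*\Pi T_uh,\qquad\|g_u\xi\|\le\|h\xi\| .
\]
Define the contraction $(\Theta v)(t)=\e^{-\gamma t}\gamma^{-1}\int_0^\gamma v(t+u)du$ on $\mathcal H$ and the simulator
\[
\hat y(t)=\int_0^t(\Theta g_0)(t-s)\,dW(s)+\int_0^t\!\!\int(\Theta g_{\tau(\xi)})(t-s)\,\xi\,\tilde J(ds,d\xi).
\]
We have $\|(h-\Theta g_u)\xi\|\le\|(h-g_u)\xi\|+\gamma\|\dot h\xi\|+\gamma\|th\xi\|$. By Ito's isometry, the error of $\hat y$ exceeds the original value of $E_k(\tau)$ by at most $\gamma+3K^{3/2}\gamma\le4K^2\gamma$.

Now fix $s$. The path $\hat y(s+\cdot)$ is the sum of a function of $M^{>s}$ and an $\mathcal H$-valued contribution of $M^{\le s}$. A jump of age $t$ and holding time $u$ enters the latter through
\[
\psi(t,u)=T_t\Theta g_u=\e^{-\gamma t}\Theta T_tg_u,\qquad\|\psi(t,u)\|\le K .
\]
For $t\ge u$ the columns of $\psi(t,u)$ lie in $\Theta\U$, a space of dimension at most $k$. Hence $W$ and the released jumps contribute an element $\Xi$ of this space, and $\E\|\Xi\|^2\le K^3/\gamma$. The rest is a deterministic term plus the sum $\sum_i\psi(t_i,u_i)\xi_i$ over the buffer.

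By Young's inequality for the difference of two shifted box kernels, $\Theta(T_t-T_{t'})$ and $\Theta(T_t^*-T_{t'}^*)$ have norm at most $2|t-t'|/\gamma$. Together with $\|(T_u-T_{u'})h\|\le K|u-u'|$ this gives
\[
\|\psi(t,u)-\psi(t',u')\|\le\frac{3K}\gamma\big(|t-t'|+|u-u'|\big).
\]

We round to the nearest multiple of $\rho$ the coordinates of $\Xi$ in an orthonormal basis of $\Theta\U$, and all coordinates of the triples $(t_i,u_i,\xi_i)$. The checkpoint $Z_s$ consists of the rounded $\Xi$ and the unordered list of rounded triples. Restarting from it causes an error in $\mathcal H$ of at most
\[
\rho\sqrt k+3\Lambda^2\rho\sum_i(1+|\xi_i|).
\]
The formula for the second moment of a Poisson sum yields
\[
\E\Big(\sum_i(1+|\xi_i|)\Big)^2\le(1+\ell)\int(1+|\xi|)^2\tau\,d\nu\le2(1+\ell)(\ell+K/\gamma).
\]
So the tolerance $\gamma$ is met with $\rho=\Lambda^{-c}$ for a universal $c$.

It remains to bound the entropy. By (\ref{intent}), each coordinate of $\Xi$ and the number of buffered jumps contribute at most $c\log\Lambda$. Let $\ell_s\le\ell$ be the mean of this number. If $\ell_s=0$ we are done. Otherwise the buffer has the law of a Poisson number of independent, identically distributed triples. Since $t_i\le u_i\le1/\gamma$ and $\E\sum_i|\xi_i|^2\le K/\gamma$, each of the $m+2$ integers that describe a rounded triple has second moment at most $\Lambda^{c}/\ell_s$. The triples therefore contribute at most
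\[
(m+2)\,\frac{\ell_s}2\log\Big(2+\frac{18\Lambda^c}{\ell_s}\Big)\le c'm(\ell+1)\log\Lambda
\]
with a universal $c'$. Adding the contributions proves the theorem.\qed

\begin{thebibliography}{99}

\bibitem{AAK} V.~M. Adamjan, D.~Z. Arov and M.~G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR Sb.}, 15, 1971.

\bibitem{antoulas} A.~C. Antoulas. \emph{Approximation of Large-Scale Dynamical Systems}. SIAM, 2005.

\bibitem{AD} F.~Aurzada and S.~Dereich. The coding complexity of L\'evy processes. \emph{Found. Comput. Math.}, 9, 2009. arXiv:0707.3040.

\bibitem{BS} L.~Baratchart and F.~Seyfert. An $L^p$ analog to AAK theory for $p\ge2$. \emph{J. Funct. Anal.}, 191, 2002.

\bibitem{CDPW} A.~Cohen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.}, 22, 2022.

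\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. In \emph{Proc. ITCS}, 2015.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{CGT} F.~Creutzig, A.~Globerson and N.~Tishby. Past-future information bottleneck in dynamical systems. \emph{Phys. Rev. E}, 79:041925, 2009.

\bibitem{day} M.~M. Day. Amenable semigroups. \emph{Illinois J. Math.}, 1, 1957.

\bibitem{FUW} J.~Fageot, M.~Unser and J.~P. Ward. The $n$-term approximation of periodic generalized L\'evy processes. arXiv:1702.03335, 2017.

\bibitem{glover} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39, 1984.

\bibitem{gray} R.~M. Gray. \emph{Entropy and Information Theory}. Springer, second edition, 2011.

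\bibitem{greif} C.~Greif and K.~Urban. Decay of the Kolmogorov $N$-width for wave problems. \emph{Appl. Math. Lett.}, 96, 2019.

\bibitem{HPU} J.~S. Hesthaven, B.~Peherstorfer and B.~Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397, 2026.

\bibitem{HGB} C.~Hutter, R.~G\"ul and H.~B\"olcskei. Metric entropy limits on recurrent neural network learning of linear dynamical systems. arXiv:2105.02556, 2021.

\bibitem{ingham} A.~E. Ingham. Some trigonometrical inequalities with applications to the theory of series. \emph{Math. Z.}, 41, 1936.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LA} G.~A. Latham and B.~D.~O. Anderson. Frequency-weighted optimal Hankel-norm approximation of stable transfer functions. \emph{Systems Control Lett.}, 5, 1985.

\bibitem{maronna} R.~A. Maronna. Robust $M$-estimators of multivariate location and scatter. \emph{Ann. Statist.}, 4, 1976.

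\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.

\bibitem{moore} B.~C. Moore. Principal component analysis in linear systems: controllability, observability, and model reduction. \emph{IEEE Trans. Automat. Control}, 26, 1981.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, 2012.

\bibitem{RF} M.~Redmann and M.~A. Freitag. Balanced truncation and singular perturbation approximation model order reduction for stochastically controlled linear systems. arXiv:1611.05494, 2016.

\bibitem{TKPM} T.~Tanaka, K.-K.~K. Kim, P.~A. Parrilo and S.~K. Mitter. Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. arXiv:1411.7632, 2014.

\end{thebibliography}

\end{document}
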